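# Estimation of the stationary density of a Markov chain on a general linear model: lower bounds and oblique projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inequalities $\mathbb E\|\hat f-f\|^2\le\kappa\,d^2(f,S)+R$, required to hold for all stationary Markov chains with given bounds on the density $f$ and on the $\beta$-mixing coefficients. The model $S$ is any $D$-dimensional space of bounded functions on $[0,1]$ containing the constants. Lacour's corrected variance lemma gives $R=O(D/n)$ under a connection between the $L^2$ and $L^\infty$ norms on $S$. Without this assumption, we prove a lower bound on $R$ valid for all estimators. When the mixing bound is summable and $n$ is large enough, an oblique projection estimator attains it, up to a constant factor and an arbitrarily small increase of $\kappa$. Under geometric mixing the bound is $n^{-1}\sum_{k\le D}\log(e/u_k)$, where $u_k$ is the least measure of a set on which a $k$-dimensional subspace of $S$ can concentrate. For each $\kappa_0>1$, we construct models on which the best remainder under geometric mixing has order $D/n$ if $\kappa\ge\kappa_0$ and $D\log n/n$ if $\kappa<\kappa_0$. The usual projection estimator is suboptimal on these models for $\kappa\ge\kappa_0$.

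*Key words:* Markov chain, Stationary density, Oracle inequality, Minimax lower bound, Christoffel function, Oblique projection

## 1. Introduction

Let $S$ be a subspace of $L^2([0,1])$ of dimension $D$. For independent observations with a bounded density $f$, the projection estimator on $S$ has risk at most $d^2(f,S)+\|f\|_\infty D/n$, whatever $S$ is. Rigollet and Tsybakov [16] show that this order is optimal for suitable spaces.

For a geometrically ergodic Markov chain, Lacour [9] obtains the same order, together with an adaptive version. The variance lemma of that paper had to be corrected, and the new Lemma 10 of the erratum [10] rests on the assumption

$$\text{(M2)}\qquad \|t\|_\infty\le r_0\sqrt D\,\|t\|\quad\text{for all }t\in S.$$

Conditions of this type are also used for mixing sequences by Comte and Merlevède [3], Lerasle [12,13] and Asin and Johannes [2]. With a fixed $r_0$, (M2) excludes very irregular histograms and algebraic polynomials of high degree.

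For empirical means, the effect of dependence is well understood. The covariance inequality of Delyon and Viennet [18] bounds the variance of the projection estimator on any model. For sums of a single function, Doukhan, Massart and Rio [4] give sharp integrability conditions, and Häggström [7] shows that geometric ergodicity and square integrability do not imply the central limit theorem. These results do not say what the best estimator can do on a given model. To our knowledge, this question has not been answered before.

We answer it for every model of bounded functions containing the constants and every summable bound on the mixing coefficients. The answer holds for $n$ large enough, up to constant factors and an arbitrarily small change in the constant $\kappa$ that multiplies the bias. It involves the eigenvalues of the quadratic forms $t\mapsto\int_Et^2$ on $S$. The worst variance of the orthogonal projection estimator is governed by their *sum*. The best remainder is governed by the *number* of those that exceed $1-1/\kappa$.

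It follows that (M2) cannot simply be dropped from the results of [9,10], whatever estimator is used, if the constants are to depend only on the bounds for the density and the mixing coefficients. It also follows that orthogonal projection can be improved, by a factor $\log n$ under geometric mixing and by a power of $n$ under polynomial mixing.

Section 2 gives the framework. The bounds are stated in Section 3 and applied to examples in Section 4. Section 5 contains the proofs.

## 2. The framework

### 2.1. Assumptions on the Markov chain

As in [9], we observe $X_1,\dots,X_n$ from a real-valued Markov chain, and $f$ is the restriction of its stationary density to $[0,1]$. Functions on $[0,1]$ are extended by zero. We write $\|\cdot\|$ for the norm of $L^2=L^2([0,1])$ and $|E|$ for Lebesgue measure.

Fix $B\ge1$ and a sequence $1=b_0\ge b_1\ge\dots\ge0$. Let $\mathcal C$ be the class of chains satisfying the following assumptions.

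- **H1.** The chain is stationary, its marginal law $\mu$ has a density, and $f\le B$.
- **H2.** For all $\ell\ge1$, $\ \beta_\ell:=\sup_F|\mathbb P((X_0,X_\ell)\in F)-\mu\otimes\mu(F)|\le b_\ell$.

The main case is

$$\text{(G)}\qquad b_\ell=\min(1,c_0\rho^\ell),\qquad c_0\ge1,\quad 0<\rho<1.$$

Assumptions A1–A5 of [9] are irreducibility and positive recurrence, stationarity, boundedness of $f$, a one-step minorization, and geometric ergodicity. By [14], a chain satisfying them belongs to a class of type (G). Conversely, all the chains used in our lower bounds satisfy A1–A5. They live on $[0,3]$ and may depend on $S$ and $n$.

### 2.2. Assumptions on the model

A *model* is a subspace $S$ of $L^\infty([0,1])$ of finite dimension $D$ that contains the constants. Let $(\varphi_k)_{k\le D}$ be an orthonormal basis of $S$, and let $f_S$ be the orthogonal projection of $f$ on $S$. The inverse Christoffel function of $S$ is

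$$K=\sum_{k=1}^D\varphi_k^2 .$$

Assumption (M2), which we do not make, means $\|K\|_\infty\le r_0^2D$.

For an integrable $\Psi\ge0$ with decreasing rearrangement $\Psi^*$, set

$$T_\Psi(u)=\int_0^u\Psi^*=\max_{|E|=u}\int_E\Psi=\max\Big\{\int w\Psi:\ 0\le w\le1,\ \int w\le u\Big\}.$$

For $E\subset[0,1]$, let $G_E$ be the symmetric operator on $S$ defined by $\langle G_Et,t\rangle=\int_Et^2$. Its trace is $\int_EK$. Such operators are classical for band-limited functions [11]. For $\kappa>1$, let

$$\nu_\kappa(E)=\text{the number of eigenvalues of }G_E\text{ larger than }1-1/\kappa,$$

counted with multiplicity. Let $N_\kappa$ be the smallest concave function on $[0,1]$ such that $N_\kappa(|E|)\ge\nu_\kappa(E)$ for all $E$. Since $N_\kappa\le D=N_\kappa(1)$, this function is nondecreasing. Concavity and a comparison with the trace give

$$Du\le N_\kappa(u)\le\frac{\kappa}{\kappa-1}T_K(u)\le\frac{\kappa}{\kappa-1}\|K\|_\infty u. \tag{1}$$

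Our bounds involve the two sums

$$U(q)=\sum_{\ell=0}^{q-1}T_K(b_\ell),\qquad V_\kappa(q)=\sum_{\ell=0}^{q-1}N_\kappa(b_\ell).$$

## 3. Estimation of the stationary density

The best remainder compatible with the leading constant $\kappa\ge1$ is

$$R_n(S,\kappa)=\inf_{\hat f}\ \sup_{\mathcal C}\ \big\{\mathbb E\|\hat f-f\|^2-\kappa\,d^2(f,S)\big\},$$

where the infimum is over all estimators with values in $L^2$.

### 3.1. The orthogonal projection estimator

Let $\hat f_S=\sum_k\big(n^{-1}\sum_i\varphi_k(X_i)\big)\varphi_k$. Like every estimator with values in $S$, its risk is $d^2(f,S)$ plus its risk for estimating $f_S$.

**Proposition 1.** *There is a numerical constant $c>0$ such that, for every model $S$, the following statements hold.*

*(a) For all $n\ge1$,*
$$c\,\frac{U(n)}n\le\sup_{\mathcal C}\mathbb E\|\hat f_S-f_S\|^2\le4B\,\frac{U(n)}n .$$
*The lower bound holds even if the supremum is restricted to chains for which $f$ is constant.*

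*(b) If $q\ge1$ is an integer with $q^2\|K\|_\infty\le n$, every estimator $\hat f$ with values in $S$ satisfies $\sup_{\mathcal C}\mathbb E\|\hat f-f_S\|^2\ge c\,U(q)/n$.*

The upper bound in (a) is essentially that of [18].

### 3.2. A lower bound for all estimators

**Theorem 2.** *Let $1\le\kappa'<\kappa$. There is $c>0$, depending only on $\kappa'$ and $\kappa$, such that for every model $S$, every sequence $(b_\ell)$ and every integer $q\ge1$ with $q^2\|K\|_\infty\le n$,*
$$R_n(S,\kappa')\ge c\,\frac{V_\kappa(q)}n .$$

**Remark 1.** The penalty in [10] is proportional to $\mu(A)\mathbb E_A(\tau^2)$, where $\tau$ is the return time to an atom $A$. The chains used for Theorem 2 have an atom with

$$\mu(A)\ge\tfrac12,\qquad\mu(A)\mathbb E_A(\tau^2)\le3\sum_{\ell\ge0}b_\ell. \tag{2}$$

So this factor stays bounded in all the examples of Section 4. By (1), the theorem also shows that no estimator can avoid it. Over chains with $\mu(A)\mathbb E_A(\tau^2)\le M$, where $M\ge3$, the remainder is at least of order $MD/n$ for $n$ large.

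### 3.3. Oblique projection estimators

Let $\mathcal P_\kappa$ be the set of linear maps $\Pi:L^2\to S$ such that $\Pi t=t$ on $S$ and $\|\Pi\|^2\le\kappa$. For such a map, put

$$\psi_k=\Pi^*\varphi_k,\qquad\Psi_\Pi=\sum_k\psi_k^2,\qquad\hat f_\Pi=\sum_k\Big(\frac1n\sum_{i=1}^n\psi_k(X_i)\Big)\varphi_k .$$

We choose $\Pi$ by minimizing over $\mathcal P_\kappa$ the convex criterion

$$\operatorname{crit}(\Pi)=\sum_{\ell<n}T_{\Psi_\Pi}(b_\ell).$$

This choice does not involve the data. It reduces the weight of small sets where $K$ is large, in the spirit of bounded-influence estimation [8].

**Theorem 3.** *Let $\kappa>1$. For every model $S$ and every $n$, the criterion has a minimizer $\Pi\in\mathcal P_\kappa$. For every chain in $\mathcal C$,*
$$\mathbb E\|\hat f_\Pi-f\|^2\le\kappa\,d^2(f,S)+32\,\kappa B\,\frac{V_\kappa(n)}n .$$

**Remark 2.** If $\sum b_\ell<\infty$, then $V_\kappa(\infty)<\infty$ by (1). For $n$ large, the bounds of Theorems 2 and 3 then differ by a factor depending only on $\kappa'$, $\kappa$ and $B$. Remark 3 below shows that one cannot take $\kappa'=\kappa$ in Theorem 2.

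### 3.4. Geometric mixing and adaptive estimation

Under (G) both sums have a simple form. Define

$$u_k=\inf\{|E|:\nu_\kappa(E)\ge k\},\qquad\mathcal D_\kappa(S)=\sum_{k=1}^D\log\frac e{u_k},\qquad\operatorname{Ent}(S)=\int_0^1\frac KD\log\frac KD .$$

For the lower bounds we need $n\ge2$ and

$$q_n^2\|K\|_\infty\le n,\qquad\text{where }q_n=\lceil\log n/\log(1/\rho)\rceil. \tag{3}$$

Up to logarithms, this plays the role of the condition $D\le n$ in [10].

**Corollary 4.** *Assume (G) and let $1\le\kappa'<\kappa$. The constants below depend only on $\kappa',\kappa,B,c_0,\rho$.*

*(a) There is an estimator, depending only on $S$, $\kappa$ and $n$, whose risk on $\mathcal C$ is at most $\kappa\,d^2(f,S)+C\,\mathcal D_\kappa(S)/n$.*

*(b) Under (3), $R_n(S,\kappa')\ge c\,\mathcal D_\kappa(S)/n$.*

*(c) Under (3), the worst variance of $\hat f_S$ and the minimax risk for estimating $f_S$ both have order $D(1+\operatorname{Ent}(S))/n$.*

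Theorem 3 of [9] has leading constant 3. By (b), any version of it that is uniform over $\mathcal C$ must have a remainder at least of order $\mathcal D_\kappa(S_m)/n$, for every $\kappa>3$ and every model $S_m$ satisfying (3). A standard hold-out argument gives a converse, up to an additive term.

**Corollary 5.** *Assume (G), and let $\kappa>1$, $\varepsilon>0$ and $n\ge2$. For any finite collection $(S_m)_{m\in\mathcal M}$ of models, nested or not, there is an estimator $\tilde f$, which uses $B$ and $\rho$, such that on $\mathcal C$*
$$\mathbb E\|\tilde f-f\|^2\le\min_{m\in\mathcal M}\Big\{(\kappa+\varepsilon)d^2(f,S_m)+C\frac{\mathcal D_\kappa(S_m)}n\Big\}+C\,\frac{\log n\,\log(2\operatorname{Card}\mathcal M)}n .$$
*Here $C$ depends only on $\kappa,\varepsilon,B,c_0,\rho$.*

## 4. Examples of models

In this section, the constants implied by $\asymp$ depend on the fixed parameters, but not on $n$, $D$ or the partition. We begin with two classical families for which (M2) fails.

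**Proposition 6.** *Fix $\kappa\ge1$.*

*(a) Let $S$ be the histogram model with cell lengths $l_1,\dots,l_D$. Under (G) and (3),*
$$R_n(S,\kappa)\asymp\frac1n\Big(D+\sum_{k=1}^D\log\frac1{Dl_k}\Big).$$

*(b) Let $S$ be the space of polynomials of degree less than $D$, and let $b_\ell=(1+\ell)^{-\theta}$ with $\theta>1$. For $D\ge2$ and $n\ge D^6$,*
$$n\,R_n(S,\kappa)\asymp\begin{cases}D&\text{if }\theta>2,\\ D\log D&\text{if }\theta=2,\\ D^{2/\theta}&\text{if }1<\theta<2.\end{cases}$$

For the partition with breakpoints $2^{-1},\dots,2^{-(D-1)}$, the order in (a) is $D^2/n$. By (b) and (2), a bound on $\mu(A)\mathbb E_A(\tau^2)$ does not give the order $D/n$ for algebraic polynomials, whatever the estimator.

Orthogonal projection has the optimal order in both cases. This is no longer true in the next example.

**Proposition 7.** *Fix $\kappa_0>1$ and $0<\delta<1$. For $n$ large and $2\le D\le n^{1-\delta}$, there is a model $S$ of dimension $D$ with the following properties.*

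*(a) Under (G),*
$$R_n(S,\kappa)\asymp\begin{cases}D\log n/n&\text{if }1\le\kappa<\kappa_0,\\ D/n&\text{if }\kappa\ge\kappa_0.\end{cases}$$
*The worst risk of $\hat f_S$ over chains with constant $f$ has order $D\log n/n$.*

*(b) If $b_\ell=(1+\ell)^{-\theta}$ with $\theta>1$, then $R_n(S,\kappa_0)\asymp D/n$. The worst risk of $\hat f_S$ over chains with constant $f$ is at least of order $n^{\delta/(2\theta)}D/n$.*

## 5. Proofs

### 5.1. The risk of a projection estimator

Let $\mathcal W$ be the convex set of functions $W=1+\sum_{\ell=1}^{n-1}w_\ell$ on $[0,1]$ with $0\le w_\ell\le1$ and $\int w_\ell\le b_\ell$. Then

$$\operatorname{crit}(\Pi)=\sup_{W\in\mathcal W}\int W\Psi_\Pi. \tag{4}$$

**Lemma 8.** *For $\kappa\ge1$, $\Pi\in\mathcal P_\kappa$ and any chain in $\mathcal C$,*
$$\mathbb E\|\hat f_\Pi-f\|^2\le\kappa\,d^2(f,S)+\frac{4B}n\operatorname{crit}(\Pi).$$

**Proof of Lemma 8.** The mean of $\hat f_\Pi$ is $\Pi f$.

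*Bias.* Put $g=f-f_S$. For $t\in S$, the function $\Pi^*t-t$ is orthogonal to $S$, so $\|\Pi^*t-t\|^2\le(\kappa-1)\|t\|^2$. Since $\langle\Pi g,t\rangle=\langle g,\Pi^*t-t\rangle$, we get $\|\Pi g\|^2\le(\kappa-1)\|g\|^2$. Hence
$$\|f-\Pi f\|^2=\|g\|^2+\|\Pi g\|^2\le\kappa\|g\|^2.$$

*Variance.* We argue as in [18]. For $\ell\ge1$, let $\Delta_\ell$ be the law of $(X_0,X_\ell)$ minus $\mu\otimes\mu$. The measure $|\Delta_\ell|$ has mass $2\beta_\ell$, and its marginals are at most $2\mu$. On $[0,1]$, the average of the two marginals therefore has a density $2Bw_\ell$ with $0\le w_\ell\le1$ and $\int w_\ell\le b_\ell$. Thus

$$\Big|\sum_k\operatorname{Cov}(\psi_k(X_0),\psi_k(X_\ell))\Big|\le\int\frac{\Psi_\Pi(x)+\Psi_\Pi(y)}2\,d|\Delta_\ell|(x,y)=2B\int w_\ell\Psi_\Pi .$$

The term $\ell=0$ is at most $B\int\Psi_\Pi$. Summing over the lags and using (4) ends the proof. $\square$

### 5.2. Proof of Theorem 3

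We use Parrott's completion theorem [15] in the following form. Let $H_0\subset H_1$ and $F_0\subset F_1$ be Hilbert spaces, and let $P$ be the orthogonal projection of $F_1$ on $F_0$. Suppose that $A_1:H_0\to F_1$ and $A_2:H_1\to F_0$ have norm at most $c$, and that $PA_1=A_2$ on $H_0$. Then there is $A:H_1\to F_1$ of norm at most $c$ such that $A=A_1$ on $H_0$ and $PA=A_2$.

The first step below is a finite form of Arveson's interpolation theorem for nest algebras [1].

*First step: a projection adapted to one weight.* Fix $W\in\mathcal W$. Let $E_j=\{W\ge2^j\}$ for $0\le j\le J$, where $J$ is such that $E_J=\emptyset$. Note that $E_0=[0,1]$. Let $Q_j$ be multiplication by the indicator of $[0,1]\setminus E_j$.

Let $S^{(j)}$ be the span of the eigenvectors of $G_{E_j}$ with eigenvalue at most $1-1/\kappa$. Put $F_j=\bigcap_{i\ge j}S^{(i)}$, and let $P_j$ be the orthogonal projection on $F_j$. Then

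$$\{0\}=F_0\subset\dots\subset F_J=S,\qquad D-\dim F_j\le\sum_{i\ge j}\nu_\kappa(E_i).$$

Since $F_j\subset S^{(j)}$, the spectral decomposition of $G_{E_j}$ gives, for all $t\in S$,

$$\|Q_jt\|^2=\langle(I-G_{E_j})t,t\rangle\ge\kappa^{-1}\|P_jt\|^2. \tag{5}$$

We construct maps $\Pi_j:Q_jL^2\to F_j$ of norm at most $\sqrt\kappa$ such that

$$\Pi_jQ_jt=P_jt\quad(t\in S),\qquad P_{j-1}\Pi_j=\Pi_{j-1}Q_{j-1}\quad(j\ge1).$$

Start with $\Pi_0=0$, and suppose that $\Pi_{j-1}$ is constructed. By (5), the first requirement defines a map of norm at most $\sqrt\kappa$ on the subspace $Q_jS$. The second prescribes the component in $F_{j-1}$, also with norm at most $\sqrt\kappa$. The two are compatible, because for $t\in S$
$$\Pi_{j-1}Q_{j-1}Q_jt=P_{j-1}t=P_{j-1}P_jt.$$
Parrott's theorem provides $\Pi_j$.

The map $\Pi=\Pi_J$ belongs to $\mathcal P_\kappa$ and satisfies $P_j\Pi=\Pi_jQ_j$ for all $j$. So the range of $\Pi(I-Q_j)$ is orthogonal to $F_j$. We bound its Hilbert–Schmidt norm by means of its rank:

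$$\int_{E_j}\Psi_\Pi=\|\Pi(I-Q_j)\|_{HS}^2\le\kappa\sum_{i\ge j}\nu_\kappa(E_i).$$

Now $W\le\sum_j2^{j+1}\mathbf 1_{E_j}$, and $E_i\subset\{W>y\}$ when $2^{i-1}\le y<2^i$. Therefore

$$\int W\Psi_\Pi\le4\kappa\sum_i2^i\nu_\kappa(E_i)\le8\kappa\int_0^\infty N_\kappa(|\{W>y\}|)\,dy. \tag{6}$$

*Second step: a bound independent of the weight.* The function $N_\kappa$ is concave, nondecreasing and Lipschitz, and it vanishes at $0$. So $N_\kappa(u)=\int\min(u,s)\,\sigma(ds)$ for a positive measure $\sigma$ on $(0,1]$. For each $s$,

$$\int_0^\infty\min(|\{W>y\}|,s)\,dy=T_W(s)\le\sum_{\ell<n}\min(b_\ell,s).$$

Integrating with respect to $\sigma$ shows that the right side of (6) is at most $8\kappa V_\kappa(n)$.

*Third step: one projection for all weights.* Identify $\Pi$ with $(\psi_k)\in(L^2)^D$. The set $\mathcal P_\kappa$ is closed, bounded and convex, hence weakly compact. The function $\int W\Psi_\Pi$ is affine in $W$. It is convex and continuous in $\Pi$, hence weakly lower semicontinuous. Under these conditions Fan's minimax theorem [5] gives

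$$\min_{\Pi\in\mathcal P_\kappa}\ \sup_{W\in\mathcal W}\int W\Psi_\Pi=\sup_{W\in\mathcal W}\ \min_{\Pi\in\mathcal P_\kappa}\int W\Psi_\Pi\le8\kappa V_\kappa(n).$$

We conclude with (4) and Lemma 8. $\square$

### 5.3. A family of chains

Let $1\le q\le n$, and now define $J$ by $2^J\le q<2^{J+1}$. Put $\bar b_j=b_{2^j-1}$ for $0\le j\le J$, $\ \bar b_{J+1}=0$, and $\delta_j=\bar b_j-\bar b_{j+1}$. A concave nondecreasing function $F$ with $F(0)=0$ is subadditive, so

$$\sum_{\ell<q}F(b_\ell)\le\sum_{j=0}^J2^jF(\bar b_j)\le2\sum_{j=0}^J2^jF(\delta_j). \tag{7}$$

*The profile.* Let $w_0=1$, and let $w_1,\dots,w_J:[0,1]\to[0,1]$ satisfy $\int w_j\le\delta_j$. These functions will be chosen later. Set

$$v_j=\min\Big(1,\sum_{i\ge j}w_i\Big)-\min\Big(1,\sum_{i>j}w_i\Big),\qquad\Lambda=\sum_{j=0}^J2^jv_j,\qquad H=2^{-J-1}\Lambda .$$

Then $0\le v_j\le w_j$, $\ \sum_jv_j=1$ and $1\le\Lambda\le2^J$. Moreover

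$$\sum_j2^jw_j\le3\Lambda. \tag{8}$$

Indeed, at a given point, let $j^*$ be the largest index with $v_j<w_j$, if there is one. Then $\sum_{j\ge j^*}v_j=1$, so $\Lambda\ge2^{j^*}$. The terms $j\le j^*$ in (8) add up to less than $2^{j^*+1}\le2\Lambda$, and the others to at most $\Lambda$.

*The items.* Put $m_j=\int v_j$, and ignore the indices with $m_j=0$. Define $r_j$ by $r_j/(1-r_j)=2^{-j-1}m_j$. Independently for each $t\in\mathbb Z$ and each $j$, an item of type $j$ is born at time $t$ with probability $r_j$. It is alive at times $t,\dots,t+2^j-1$.

Let $h$ be a function on $[0,1]$ with $|h|\le H$. Each item of type $j$ receives an independent mark in $[0,2)$. For $x\in[0,1)$, the density of the mark is

$$\frac{v_j(x)}{2m_j}\Big(1+\frac{2^jh(x)}{\Lambda(x)}\Big)\ \text{ at }x,\qquad\frac{v_j(x)}{2m_j}\Big(1-\frac{2^jh(x)}{\Lambda(x)}\Big)\ \text{ at }x+1 .$$

Note that $|2^jh/\Lambda|\le1/2$, and that the births do not depend on $h$.

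An item is *displayed* at time $t$ if it is the only one alive. The probability that no item is alive at a given time is $p_0=\prod_j(1-r_j)^{2^j}\ge1/2$. Put $\gamma=p_0/4\in[1/8,1/4]$. We shall use three facts.

- An item of type $j$ is displayed at a given time with probability $2^jp_0r_j/(1-r_j)=2\gamma m_j$. So the displayed mark has density $\gamma(1+h)$ on $[0,1)$.
- The expected number of items of type $j$ alive at some time in $\{1,\dots,n\}$ is $r_j(n+2^j-1)\le n2^{-j}m_j$.
- For $\ell\ge0$, the probability that some item born at a time $t\le0$ is alive at time $\ell$ is at most
$$\sum_jr_j(2^j-\ell)_+\le\frac12\sum_{j:\,2^j>\ell}m_j\le\frac{b_\ell}2. \tag{9}$$

For $\ell\ge1$, the last inequality follows from $\sum_{j\ge i}m_j\le\bar b_i$ for $i\ge1$. For $\ell=0$ it follows from $\sum_jm_j=1$.

*The observations.* Divide $[0,2)$ into dyadic cells of equal length, and add the cell $[2,3)$. Let $I_t$ be the cell containing the mark displayed at time $t$, or $[2,3)$ if no item is displayed. Given the items, draw the variables $Y_t$ independently and uniformly in the cells $I_t$. On $[0,1)$, the density of $Y_t$ is $\gamma(1+\bar h)$, where $\bar h$ is the function of cell averages of $h$.

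The process $(Y_t)$ is in general only a hidden Markov chain. The next lemma removes this difficulty.

**Lemma 9.** *For every measurable $\Phi\ge0$,*
$$\mathbb E\,\Phi(Y_1,\dots,Y_n)\le\sup\mathbb E\,\Phi(X_1,\dots,X_n).$$
*The supremum is over the chains of $\mathcal C$ that satisfy $f=\gamma(1+\bar h)$, A1–A5 and (2).*

**Proof of Lemma 9.** Let $Z_t$ be the list of items alive at time $t$, with their types, their ages and the cells of their marks. This is a stationary finite Markov chain, and $I_t=I(Z_t)$ for some map $I$. We keep only the states and cells of positive probability.

Partition each cell $I$ into sets $A_z$, indexed by the states with $I(z)=I$, so that
$$|A_z|/|I|=\mathbb P(Z_0=z\mid I_0=I).$$
Given $(Z_t)$, draw the variables $X_t$ independently and uniformly in the sets $A_{Z_t}$. Since $Z_t$ is a function of $X_t$, the process $(X_t)$ is a Markov chain. It has the same marginal law as $(Y_t)$, so H1 holds. From points outside the sets $A_z$, we use the transition law of the empty state.

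To check H2, replace the items born at times $t\le0$ by an independent copy. This produces a version of $Z_\ell$ independent of $Z_0$. By (9), it differs from $Z_\ell$ with probability at most $b_\ell$. So H2 holds for $(Z_t)$, and hence for $(X_t)$.

From any starting point, the law of the chain after $2^J$ steps is $\mu$. Each $A_z$ is an atom. This gives A1–A5.

Let $A$ be the atom of the empty state, so that $\mu(A)=p_0\ge1/2$. By (9),
$$0\le\mathbb P_A(X_\ell\in A)-p_0\le b_\ell/2.$$
Expand the renewal identity $\sum_\ell\mathbb P_A(X_\ell\in A)s^\ell=(1-\mathbb E_As^\tau)^{-1}$ at $s=1$, using $\mathbb E_A\tau=1/p_0$. This gives

$$p_0\,\mathbb E_A(\tau^2)=1+\frac2{p_0}\sum_{\ell\ge0}\big(\mathbb P_A(X_\ell\in A)-p_0\big)\le1+2\sum_{\ell\ge0}b_\ell,$$

and (2) follows.

We now choose the sets $A_z$ at random. Cut each cell into $M$ equal intervals, and regard each interval as a circle. Divide it into arcs with the required proportions, and rotate it by an independent uniform angle. If the points $x_t\in I(z_t)$, $t\le n$, lie in distinct intervals, then averaging over the rotations gives

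$$\mathbb E\prod_{t=1}^n\frac{\mathbf 1_{A_{z_t}}(x_t)}{|A_{z_t}|}=\prod_{t=1}^n\frac1{|I(z_t)|}.$$

Let $\Omega_M$ be the set of samples whose points lie in distinct intervals. On $\Omega_M$, the averaged density of $(X_1,\dots,X_n)$ therefore equals the density of $Y=(Y_1,\dots,Y_n)$. So the supremum in the lemma is at least $\mathbb E[(\Phi\mathbf 1_{\Omega_M})(Y)]$. The $Y_t$ are almost surely distinct, and Fatou's lemma concludes as $M\to\infty$. $\square$

*The prior.* Take finitely many bounded functions $g_i$ and independent standard normal variables $\xi_i$. Set

$$g=\sum_i\xi_ig_i,\qquad s^2=\sum_ig_i^2,\qquad h=H\sin(g/H).$$

The sine enforces $|h|\le H$ without any control of $\|g\|_\infty$. The next lemma is a van Trees inequality (see [6]).

**Lemma 10.** *Let $y_i\in L^2$, and let $P$ be the orthogonal projection on a closed subspace containing the $y_i$. For any dyadic grid and any estimator $\hat h$ based on $Y_1,\dots,Y_n$,*

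$$\mathbb E\|P(\hat h-h)\|^2\ge\frac{\Big(\int e^{-s^2/(2H^2)}\sum_iy_ig_i\Big)^2}{\sum_i\|y_i\|^2+2n\int_0^1\big\|\sum_ig_i(x)y_i\big\|^2\Lambda(x)^{-1}dx},$$

*where the expectation includes the prior.*

**Proof of Lemma 10.** We may assume that the left side is finite. We regard $\hat h$ as a randomized function of the items alive during $\{1,\dots,n\}$ and of their marks. With respect to $h=0$, their likelihood $p_\xi$ is a product of a bounded number of factors $1\pm2^jh(x)/\Lambda(x)$. It is bounded above and below, and it has bounded derivatives in $\xi$.

Put $\Gamma=\sum_i(-\xi_i+\partial_i\log p_\xi)\,y_i$. Since $\partial_ih=g_i\cos(g/H)$, integration by parts in $\xi$ gives

$$\mathbb E\langle\Gamma,P(\hat h-h)\rangle=\sum_i\mathbb E\langle y_i,\partial_ih\rangle=\int e^{-s^2/(2H^2)}\sum_iy_ig_i .$$

Given $\xi$ and the births, the items make independent centered contributions to $\sum_i(\partial_i\log p_\xi)y_i$. The second moment of the contribution of an item of type $j$ is

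$$\int\frac{v_j}{m_j}\,\frac{4^j}{\Lambda^2}\,\frac{\|\sum_i\partial_ih(x)y_i\|^2}{1-(2^jh/\Lambda)^2}\,dx\le2\int\frac{4^jv_j}{m_j\Lambda^2}\Big\|\sum_ig_i(x)y_i\Big\|^2dx .$$

Multiply by $n2^{-j}m_j$ and sum over $j$, using $\sum_j2^jv_j=\Lambda$. This shows that $\mathbb E\|\Gamma\|^2$ is at most the denominator in the lemma. The Cauchy–Schwarz inequality ends the proof. $\square$

### 5.4. Proof of Theorem 2

*First step: choice of the sets.* For $u>0$, let $m=\sup_{|E|>0}\nu_\kappa(E)\min(1,u/|E|)$. Then $\nu_\kappa(E)\le m(1+|E|/u)$ for all $E$. The right side is affine in $|E|$, so $N_\kappa(u)\le2m$.

For each $j\ge1$ with $\delta_j>0$, we can thus choose $E_j$ such that

$$\omega_j\nu_\kappa(E_j)\ge N_\kappa(\delta_j)/3,\qquad\text{where }\omega_j=\min(1,\delta_j/|E_j|).$$

The same inequality holds for $j=0$ with $E_0=[0,1]$ and $\omega_0=1$. If $j\ge1$ and $\delta_j=0$, take $E_j=\emptyset$ and $\omega_j=0$. We apply Section 5.3 with $w_j=\omega_j\mathbf 1_{E_j}$.

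*Second step: choice of the prior.* Let $t_{jk}$, $k\le\nu_\kappa(E_j)$, be orthonormal eigenvectors of $G_{E_j}$ with eigenvalues $\lambda_{jk}>1-1/\kappa$. For fixed $j$, the functions $e_{jk}=\lambda_{jk}^{-1/2}\mathbf 1_{E_j}t_{jk}$ are orthonormal. The projection of $e_{jk}$ on $S$ is $\lambda_{jk}^{1/2}t_{jk}$. Hence

$$d^2(e_{jk},S)=1-\lambda_{jk}<\frac1\kappa,\qquad K_j:=\sum_ke_{jk}^2\le\frac\kappa{\kappa-1}K\mathbf 1_{E_j}. \tag{10}$$

For a constant $a>0$ to be fixed, take

$$g_{jk}=y_{jk}=\sqrt{a2^j\omega_j/n}\;e_{jk}.$$

By (7),

$$\Sigma:=\int s^2=\frac an\sum_j2^j\omega_j\nu_\kappa(E_j)\ge\frac{a\,V_\kappa(q)}{6n}. \tag{11}$$

We have $H^2\ge\Lambda/(4q^2)$ and $q^2K\le n$. With (8) and (10), this gives

$$\frac{s^2}{H^2}\le\eta:=\frac{12a\kappa}{\kappa-1}.$$

*Third step: the Bayes risk.* The triangle inequality, the Cauchy–Schwarz inequality and (8) give

$$\Big\|\sum_{j,k}g_{jk}(x)g_{jk}\Big\|^2\le\Big(\frac an\sum_j2^jw_j(x)\sqrt{K_j(x)}\Big)^2\le\frac{3a}n\Lambda(x)s^2(x).$$

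By Lemma 10 with $P=I$, every estimator satisfies

$$\mathbb E\|\hat h-h\|^2\ge\frac{e^{-\eta}}{1+6a}\,\Sigma. \tag{12}$$

*Fourth step: the distance to the model.* By (10) and the independence of the $\xi_{jk}$, we have $\mathbb E\,d^2(g,S)\le\Sigma/\kappa$. Moreover $|h-g|\le|g|^3/(6H^2)$, so at each point
$$\mathbb E(h-g)^2\le\frac{15s^6}{36H^4}\le\eta^2s^2.$$
Therefore

$$\mathbb E\,d^2(h,S)\le(\kappa^{-1/2}+\eta)^2\,\Sigma. \tag{13}$$

*Conclusion.* Suppose that $\mathbb E\|\hat f-f\|^2\le\kappa'd^2(f,S)+R$ on $\mathcal C$. Put $\hat h=\hat f(Y_1,\dots,Y_n)/\gamma-1$. We apply Lemma 9 for each $\xi$ and integrate over the prior. As $S$ contains the constants, we obtain

$$\mathbb E\|\hat h-\bar h\|^2\le\kappa'\,\mathbb E\,d^2(\bar h,S)+R/\gamma^2 .$$

As the mesh of the grid tends to zero, $\mathbb E\|\bar h-h\|^2\to0$ by dominated convergence. The bounds (12) and (13) do not depend on the grid, so

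$$R\ge\gamma^2\,\Sigma\,\Big[\frac{e^{-\eta}}{1+6a}-\kappa'(\kappa^{-1/2}+\eta)^2\Big].$$

The bracket tends to $1-\kappa'/\kappa>0$ as $a\to0$. We fix $a$, depending only on $\kappa'$ and $\kappa$, so that it is positive. The theorem follows from (11) and $\gamma\ge1/8$. $\square$

### 5.5. Proof of Proposition 1

The upper bound is Lemma 8 for the orthogonal projection, for which $\kappa=1$ and $\Psi_\Pi=K$.

For the lower bounds, we use Section 5.3 with $w_j=\mathbf 1_{E_j}$ for $j\ge1$, where $|E_j|=\delta_j$ and $\int_{E_j}K=T_K(\delta_j)$. By (7) and (8),

$$\int\Lambda K\ge U(q)/6. \tag{14}$$

(a) Take $q=n$ and $h=0$, so that the density is constant on $[0,1]$. Let $\bar\varphi$ be the vector of cell averages of $(\varphi_k)$. For an item $\iota$, let $x_\iota$ be its mark and $c_\iota$ the number of times in $\{1,\dots,n\}$ at which it is displayed.

Given the items, the coefficient vector of $\hat f_S(Y)$ has mean $n^{-1}\sum_\iota c_\iota\bar\varphi(x_\iota)$. Given the births, the $c_\iota$ are fixed and the marks are independent. So the total variance of $\hat f_S(Y)$ is at least
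$$n^{-2}\,\mathbb E\sum_\iota c_\iota^2\operatorname{Var}\bar\varphi(x_\iota),$$
where $\operatorname{Var}$ is the sum of the variances of the coordinates.

A mark falls in $[0,1)$ with probability $1/2$. For an item of type $j$, it follows that

$$\operatorname{Var}\bar\varphi(x_\iota)\ge\frac12\,\mathbb E|\bar\varphi(x_\iota)|^2=\frac1{4m_j}\int v_j|\bar\varphi|^2 .$$

By the Cauchy–Schwarz inequality and the first two facts of Section 5.3,

$$\mathbb E\sum_{\iota\text{ of type }j}c_\iota^2\ge\frac{(2\gamma m_jn)^2}{n2^{-j}m_j}=4\gamma^2n2^jm_j .$$

The variance is thus at least $\gamma^2n^{-1}\int\Lambda|\bar\varphi|^2$. We apply Lemma 9, let the mesh tend to zero, and use (14).

(b) In Lemma 10, take $g_k=\Lambda\varphi_k/\sqrt n$ and $y_k=\varphi_k$, and let $P$ be the projection on $S$. Then $s^2/H^2=4^{J+1}K/n\le4$. Since $D\le\int\Lambda K$,

$$\mathbb E\|P(\hat h-h)\|^2\ge\frac{e^{-4}n^{-1}(\int\Lambda K)^2}{D+2\int\Lambda K}\ge\frac{e^{-4}}{3n}\int\Lambda K .$$

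We return to the class $\mathcal C$ as in the conclusion of Section 5.4, and use (14). $\square$

### 5.6. Proof of Corollary 4

Let $F$ be concave and nondecreasing with $F(0)=0$. Under (G), comparing each term with the integral over $[\rho^{\ell+1},\rho^\ell]$ gives
$$\sum_{\ell\ge0}F(b_\ell)\asymp\int_0^1F(u)\,\frac{du}u.$$

- *Computation of $V_\kappa(\infty)$.* By the definition of $N_\kappa$,
$$\operatorname{Card}\{k:u_k<u\}\le N_\kappa(u)\le\sum_k\min(1,u/u_k).$$
So the integral lies between $\sum_k\log(1/u_k)$ and $\mathcal D_\kappa(S)$. By (1) it is also at least $D$. Hence $V_\kappa(\infty)\asymp\mathcal D_\kappa(S)$.

- *Computation of $U(\infty)$.* Let $p=K^*/D$, a nonincreasing probability density. The integral equals $D\int p(u)\log(1/u)\,du$. It is at least $D$ because $T_K(u)\ge Du$, and at least $D\operatorname{Ent}(S)$ because $p(u)\le1/u$. The relative entropy of $p$ with respect to the density $1/(2\sqrt u)$ is nonnegative, so the integral is at most $2D(\operatorname{Ent}(S)+\log2)$. Hence $U(\infty)\asymp D(1+\operatorname{Ent}(S))$.

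- *Truncation.* Under (3), we have $\|K\|_\infty\sum_{\ell\ge q_n}b_\ell\le c_0/(1-\rho)$. By (1), the terms $\ell\ge q_n$ contribute a bounded amount to each sum, while the term $\ell=0$ equals $D\ge1$. Hence $V_\kappa(q_n)\asymp V_\kappa(\infty)$ and $U(q_n)\asymp U(\infty)$.

Parts (b) and (c) now follow from Theorem 2 and Proposition 1.

For (a), compute $\Pi$ with the sequence $(2^{-\ell})$ in place of $(b_\ell)$. Let $m\ge1$ be an integer with $\rho^m\le1/2$. For every $F$ as above,
$$\sum_{\ell<n}F(b_\ell)\le c_0m\sum_{\ell<n}F(2^{-\ell}).$$
We apply this to $F=T_{\Psi_\Pi}$. By Section 5.2 and the first computation above, the last sum is at most $C\mathcal D_\kappa(S)$. Lemma 8 concludes. $\square$

### 5.7. Proof of Corollary 5

We may assume that $n$ is large. Compute the estimators of Corollary 4(a) from the first $\lfloor n/2\rfloor$ observations. Truncate their values to $[0,B]$, which does not increase the loss, and call them $\hat f_m$.

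From the remaining data, keep the $p=\lfloor n/(4q_n)\rfloor$ observations $X'_i=X_{\lfloor n/2\rfloor+2q_ni}$. Let $\tilde f$ minimize $\|t\|^2-2p^{-1}\sum_it(X'_i)$ among the $\hat f_m$.

By H2 and the Markov property, we may treat the $X'_i$ as independent of each other and of the first half. The error in total variation is at most $pb_{2q_n}\le c_0/n$, and the loss is at most $B^2$.

Condition on the first half, and put $\zeta(t)=p^{-1}\sum_it(X'_i)-\langle t,f\rangle$. Let $|t|\le B$ and $0<\eta<1/2$. Since $\operatorname{Var}t(X'_i)\le B\|t\|^2$ and $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E\exp\Big(\frac{\eta p}{4B}\big(2\zeta(t)-\eta\|t\|^2\big)\Big)\le1. \tag{15}$$

Fix $m$. The definition of $\tilde f$ gives $\|\tilde f-f\|^2\le\|\hat f_m-f\|^2+2\zeta(\tilde f-\hat f_m)$. Applying (15) to all the differences $\hat f_{m'}-\hat f_m$, together with Jensen's inequality, we obtain

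$$(1-2\eta)\,\mathbb E\|\tilde f-f\|^2\le(1+2\eta)\,\mathbb E\|\hat f_m-f\|^2+\frac{4B\log\operatorname{Card}\mathcal M}{\eta p}.$$

It remains to choose $\eta$ small and to use Corollary 4(a). $\square$

### 5.8. Proof of Proposition 6

The upper bounds come from Proposition 1(a). For the lower bounds, we apply Theorem 2 to the pair $\kappa<\bar\kappa=2\kappa$.

(a) Order the cells by increasing length. Since $K=1/l_k$ on the $k$th cell, $T_K$ interpolates linearly the points $(l_1+\dots+l_k,\,k)$. The union $E$ of the first $k$ cells has $\nu_{\bar\kappa}(E)=k$, so $N_{\bar\kappa}\ge T_K$ by concavity. By Section 5.6, both bounds have order $D(1+\operatorname{Ent}(S))/n$. Finally $D\operatorname{Ent}(S)=\sum_k\log(1/(Dl_k))$.

(b) The classical bounds on Legendre polynomials [17, Theorems 7.3.1 and 7.3.3] give $K(x)\le D^2$ and $K(x)\le CD/\sqrt{x(1-x)}$. Hence $T_K(u)\le C\min(D^2u,D\sqrt u)$.

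The eigenvalues of the form $\int xt^2(x)\,dx$ on $S$ are the zeros $x_1<\dots<x_D$ of the Legendre polynomial of degree $D$ on $[0,1]$. They satisfy $x_k\le(\pi k/2D)^2$ [17, Theorem 6.21.2]. If $t$ is in the span of the first $k$ eigenvectors, Markov's inequality gives
$$\int_{x>2\bar\kappa x_k}t^2\le\frac{\|t\|^2}{2\bar\kappa}.$$
Therefore $N_{\bar\kappa}(\min(1,5\bar\kappa k^2/D^2))\ge k$ for $1\le k\le D$. Monotonicity and concavity then yield $N_{\bar\kappa}(u)\ge c\min(D^2u,D\sqrt u)$.

Take $q=D^2$. Both $V_{\bar\kappa}(q)$ and $U(\infty)$ have order $D\sum_{1\le i\le D^{2/\theta}}i^{-\theta/2}$, which gives the three cases. $\square$

### 5.9. Proof of Proposition 7

Put $\epsilon=n^{-\delta/2}\le1/2$ and $\lambda=1-1/\kappa_0$. Let $\phi_1,\dots,\phi_{D-1}$ be distinct nonconstant elements of the trigonometric basis of $L^2$. Define

$$t_k(x)=\sqrt{\frac\lambda\epsilon}\;\phi_k\Big(\frac x\epsilon\Big)\mathbf 1_{[0,\epsilon]}(x)+\sqrt{\frac{1-\lambda}{1-\epsilon}}\;\phi_k\Big(\frac{x-\epsilon}{1-\epsilon}\Big)\mathbf 1_{(\epsilon,1]}(x).$$

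The functions $1,t_1,\dots,t_{D-1}$ are orthonormal, and we let $S$ be their span. We have $\|K\|_\infty\le2D/\epsilon\le2n^{1-\delta/2}$. So (3) holds for $n$ large, and $\operatorname{Ent}(S)\le\log(2/\epsilon)$.

- *The case $\kappa\ge\kappa_0$.* Define $\Pi$ by $\Pi^*1=1$ and $\Pi^*t_k=\kappa_0\mathbf 1_{(\epsilon,1]}t_k$. These functions are orthogonal, have squared norm at most $\kappa_0$, and are biorthogonal to the basis of $S$. Thus $\Pi\in\mathcal P_{\kappa_0}$. Moreover $\Psi_\Pi\le4\kappa_0D$, so Lemma 8 gives
$$R_n(S,\kappa)\le16B\kappa_0\frac Dn\sum_{\ell\ge0}b_\ell$$
for any summable sequence $(b_\ell)$. Theorem 2 with $q=1$ gives a lower bound of order $D/n$.

- *The case $\kappa<\kappa_0$.* Each $t_k$ is an eigenvector of $G_{[0,\epsilon]}$ with eigenvalue $\lambda$. So $N_{\bar\kappa}(\epsilon)\ge D-1$ for $\kappa<\bar\kappa<\kappa_0$. Under (G), the number of lags $\ell<q_n$ with $b_\ell\ge\epsilon$ has order $\log n$. Theorem 2 gives the lower bound of order $D\log n/n$, and Corollary 4(c) gives the upper bound.

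- *The estimator $\hat f_S$.* We have $T_K(\epsilon)\ge\lambda(D-1)$, so
$$U(n)\ge\lambda(D-1)\operatorname{Card}\{\ell<n:b_\ell\ge\epsilon\}.$$
This cardinality has order $\log n$ under (G), and order $n^{\delta/(2\theta)}$ in case (b). Proposition 1(a) gives the lower bounds, and Corollary 4(c) gives the upper bound under (G). $\square$

**Remark 3.** A nonzero trigonometric polynomial does not vanish on an interval, so in this example $\nu_{\kappa_0}([0,2\epsilon])\ge D-1$. Under (G), $V_{\kappa_0}(q_n)$ is then at least of order $D\log n$, whereas $R_n(S,\kappa_0)\asymp D/n$. The strict inequality $\kappa'<\kappa$ in Theorem 2 is therefore necessary.
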